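# Optimal Use of Many Misleading Surrogates in Multi-source High-dimensional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logistic regression with $n$ gold-standard labels and $q$ surrogates held by several sites. Every surrogate may be misleading. We assume that, at one unknown site, one unknown linear combination of the surrogates follows a single index model in the true direction, up to an error $\delta$. Fitting this combination to the labels costs a squared error of order $q/n+\delta^2$. We show that, with polynomially many unlabeled observations, the minimax squared error is instead

$$\inf_{k\ge 1}\left\{\frac{q^{1/k}}{n}+\delta^{2/k}\right\},$$

capped by the supervised rate. This holds for $q$ and $1/\delta$ polynomial in $n$. It allows an unknown bounded smooth link and an unknown Gaussian location mixture as the design, and it requires no sparsity. The rate is attained in polynomial time by a procedure, named GLASS, that exchanges summary statistics and does not know $\delta$. When $\delta=0$, the unlabeled sample size produces a similar staircase of rates. In the limit the error is of order $(\log q)/n$, as if we had been told that one of the $q$ surrogates is valid by itself.

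## 1. Introduction

### 1.1 Background

A biobank study can afford a few hundred chart reviews, but it records thousands of codes, laboratory values and text mentions for a very large number of patients. Liu, Liu, Guo and Cai (2026) showed how much such surrogates are worth when they are valid. If a surrogate depends on the covariates only through the index of the disease model, unlabeled data determine the direction of the coefficient vector. Only an intercept and a scale then limit the accuracy of the labeled fit. Their paper closes by asking how to tolerate misleading surrogates and how best to combine many surrogates.

These two questions belong together. A single code is rarely valid, because it also responds to comorbidities and to the use of health care. One can hope that these effects cancel in some combination of many codes. But estimating $q$ weights appears to need at least $q$ labels, which defeats the purpose. We show that far fewer labels suffice, and we determine how many.

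### 1.2 Problem Setup

The labeled sample consists of $n$ independent copies of $(Y,X)$, with $X\in\mathbb R^p$, $p\ge2$, and

$$\mathbb P(Y=1\mid X)=g(\alpha_0+\beta_0^\top X),\qquad g(t)=e^t/(1+e^t).\tag{1}$$

Write $\theta_0=(\alpha_0,\beta_0)$ and $\beta_0=b_0\gamma_0$. Here $b_0\ge0$, and $\gamma_0$ is a unit vector with at most $s$ nonzero entries. The dense case $s=p$ is allowed.

Each site $m=1,\dots,M$ holds $N$ unlabeled observations of the covariates and of $q_m$ surrogates. Put $q=\sum_m q_m$. The $M+1$ samples are independent and may have different covariate distributions. We assume that at one site, called *informative*, there are a vector $w$ and a bounded link $f$ such that

$$\big\|\mathbb E(w^\top S\mid X)-f(\gamma_0^\top X)\big\|_{L^2}\le\delta.\tag{2}$$

The informative site, $w$, $f$ and $\delta$ are unknown. Nothing is assumed about the other combinations of the surrogates or about the other sites.

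Two standard mechanisms give (2) with $\delta=0$, although no individual surrogate need be valid.

- **Post hoc surrogates with differential error.** Suppose $\mathbb E(S\mid Y,X)=aY+\Gamma\varphi(X)$, where $\varphi$ is an arbitrary vector of functions and $a$ lies outside the column space of $\Gamma$. Take $w$ with $w^\top a=1$ and $w^\top\Gamma=0$.
- **Early endpoints.** Suppose $\mathbb E(Y\mid S,X)=w^\top S$, where $S$ may include many transformations of the raw endpoints. This is a linear form of the condition of Prentice (1989).

In both cases $\mathbb E(w^\top S\mid X)=\mathbb P(Y=1\mid X)$. Model (2) also covers a vector $S$ of pretrained features of $X$.

### 1.3 Related Literature

Liu et al. (2026) assume one valid surrogate at each site. They obtain squared error of order $1/n+s\log p/N$, with $N$ the total unlabeled size, from a warm start that needs $n\gg s\log p$. Chakrabortty et al. (2017) and Zhang et al. (2022) also extract a direction from one surrogate. Tian (2026) transfers single index estimates from sources that are individually close to the target.

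With many surrogates, the usual approach fits an imputation model to the labels (Athey et al., 2019; Hou et al., 2023; Xia and Wainwright, 2024). Its guarantees depend on the complexity of that model, which is $q/n$ for $q$ unrestricted weights. The same term appears when a linear layer is fitted on a learned representation (Du et al., 2021). It is the optimal rate of linear aggregation, whereas selecting one of $q$ given functions costs $(\log q)/n$ (Tsybakov, 2003). Our rates interpolate between these two.

The closest technical work is Diakonikolas and Kane (2020), on learning latent variable models. They consider the bounded vectors whose $k$th tensor power is sufficiently close to a $q$-dimensional subspace. They construct an $\epsilon$-cover of this set with log-cardinality $O\{k^2q^{1/k}\log(2kq/\epsilon)\}$. The exponent $1/k$ comes from their work. So does the idea of fixing one tensor argument at a time and setting aside an exceptional subspace. Searching their cover takes time exponential in $q^{1/k}$. We let noisy labels choose a single path through such a recursion. This takes polynomial time, loses no logarithm and tolerates a dimension-free error.

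We use several other known ideas. Distinct sigmoid units are linearly independent up to symmetry (Sussmann, 1992). Derivatives of ridge functions have rank one (Buhmann and Pinkus, 1999; Fornasier et al., 2021). Hristache et al. (2001) re-estimate derivatives in coordinates adapted to the current index. Our feature selection is a variant of simultaneous greedy pursuit (Tropp et al., 2006).

### 1.4 Our Contribution

Theorem 3 gives the minimax rate under (2), and Theorem 1 attains it in polynomial time. To our knowledge, neither the rate nor a general improvement on $q/n$ in this model was known.

For example, let $p=s=q=n$ and $\delta=1/n$. Neither the supervised bound $p/n$ nor the imputation bound $q/n$ gives consistency. The minimax squared error is of order $n^{-2/3}$. More generally, consistent estimation is possible whenever $\delta\to0$ and $p$ and $q$ are any fixed powers of $n$.

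Unlabeled data also remain useful far beyond $N\gg n$. In the regime of Corollary 1, increasing $N$ from $n^{k+1/2}$ to $n^{k+3/2}$ reduces the effective dimension from $q^{1/k}$ to $q^{1/(k+1)}$.

## 2. Method

### 2.1 Outline of GLASS

GLASS stands for **G**old-**L**abel-**A**ided **S**ubspace **S**earch. It rests on three observations.

First, the $k$th derivative of $x\mapsto f(\gamma_0^\top x)$ is a multiple of $\gamma_0^{\otimes k}$. A bounded nonconstant link is not a polynomial, so no order of derivative vanishes identically. Second, when $\delta=0$ this tensor lies in the span of the $k$th derivatives of the $q$ surrogate regressions, whatever $w$ is. Such a span can contain the $k$th powers of a whole $D$-dimensional subspace only if $\binom{D+k-1}{k}\le q$. Third, at distance $\rho$ from the true direction, the derivative orthogonal to the current direction has size $\rho^k$. It remains visible as long as $\rho^k\gtrsim\delta$.

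Let $\Theta=\{\theta:\|\theta\|\le\kappa\}$, with $\kappa$ as in Assumption 1 below.

> **Algorithm 1 (GLASS of order $k$).** Start at $\theta=0$. For $t=1,\dots,T$, carry out the following steps on unused observations.
>
> **Step I.** Each site regresses its surrogates on a dictionary adapted to $\theta$, and sends one derivative tensor per surrogate.
>
> **Step II.** Use $k$ batches of labels to extract $k$ subspaces of dimension $O(q^{1/k})$ from these tensors.
>
> **Step III.** Take a gradient step for the logistic loss within the subspaces found.
>
> Return the last iterate $\hat\theta^{[k]}$.

### 2.2 Details of the main steps

Write $\Pi_W$ for the orthogonal projection on $W$. At the current value $\theta=(\alpha,\beta)$, let $\omega=\beta/\|\beta\|$, or $\omega=e_1$ if $\beta=0$. Put $\mathbb H=\omega^\perp$ and $x_\perp=\Pi_{\mathbb H}x$. Let $\nabla_\perp^k$ denote the tensor of $k$th derivatives along $\mathbb H$.

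**Step I.** Let $\mathsf H_j$ be the orthonormal Hermite polynomials. The dictionary $\mathcal D$ lists the $(J+1)\binom{p+K}{K}$ functions

$$\phi(x)=\mathsf H_j(\omega^\top x/\sigma_0)\times\{\text{a monomial of degree at most }K\text{ in the coordinates of }x_\perp\},\qquad 0\le j\le J.$$

A site takes $N_1$ observations and identifies each function with its vector of values. It uses the empirical inner product $\langle\cdot,\cdot\rangle_N$ on these vectors. Let $\Pi_S$ project on the span of its surrogates, and let $\Pi_{\mathcal A}$ project on the span of $\mathcal A\subset\mathcal D$.

The site selects at most $L$ functions. If $L=|\mathcal D|$, it takes $\mathcal A=\mathcal D$. Otherwise it starts from $\mathcal A=\emptyset$ and, for as long as possible, adds a function $\phi$ with

$$\|\Pi_S(I-\Pi_{\mathcal A})\phi\|_N^2>(q/L)\|\phi\|_N^2.\tag{3}$$

Each addition increases $\operatorname{tr}(\Pi_S\Pi_{\mathcal A})\le q$ by more than $q/L$, so $|\mathcal A|\le L$.

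Let $\hat h_a$ be the least squares fit of the surrogate $S_a$ on $\mathcal A$, with minimum-norm coefficients. The site takes $N_0$ further covariate vectors $X_i'$ and independent uniform signs $\zeta_i$. For each $a$, it sends

$$\mathcal T_a=\sum_{i=1}^{N_0}\zeta_i\nabla_\perp^k\hat h_a(X_i')\in\mathbb H^{\otimes k}.\tag{4}$$

Given $\mathcal A$, this is the same linear function of each surrogate. That is why $w$ need not be known.

**Step II.** Let $V$ be the span of all tensors received, so $\dim V\le q$. Put $\sigma^2=\kappa^2/n_t$. For $j=1,\dots,k$, define the positive semidefinite operator $\Omega_j$ on $\mathbb H$ by

$$\operatorname{tr}(\Omega_j\Sigma)=\operatorname{tr}\{\Pi_V(Q_1\otimes\cdots\otimes Q_{j-1}\otimes\Sigma\otimes I^{\otimes(k-j)})\}\quad\text{for all symmetric }\Sigma.\tag{5}$$

Let $W_j$ be spanned by $R$ leading eigenvectors of $\Omega_j$, or let $W_j=\mathbb H$ if $\dim\mathbb H\le R$. Let $y_j$ be the average of $\{Y-g(\alpha+\beta^\top X)\}X_\perp$ over $n_t$ new labeled observations. Then set

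$$z_j=(I-\Pi_{W_j})y_j,\qquad Q_j=z_jz_j^\top+\sigma^2I.\tag{6}$$

**Step III.** Let $U=\mathbb R\times(\mathbb R\omega+W_1+\dots+W_k)$. Let $\hat G$ be the gradient at $\theta$ of the average logistic loss on $kn_t$ new labeled observations. The next iterate is

$$\theta^+=\arg\min_{\vartheta\in U\cap\Theta}\big\{\langle\hat G,\vartheta-\theta\rangle+\kappa^2\|\vartheta-\theta\|^2\big\}.\tag{7}$$

### 2.3 Tuning strategy

The constants $\kappa$, $B$ and $\ell$ are those of Section 3.1, and $\lambda=\lambda(\kappa)$ is the curvature constant in (A.1). Set

$$\tau=\frac{\sqrt\lambda}{4\kappa},\qquad c_0=\frac{\lambda}{768\kappa^2},\qquad R=\lceil384\,\tau^{-2}q^{1/k}\rceil,\qquad n_t=\lceil(1-c_0)^{-t}\rceil.$$

Let $T$ be the largest integer with $2k\sum_{t\le T}n_t\le n$. Take $K$, $N_0$ and $C_2$ from Lemma 1, applied with $\eta^2=(\tau^2/384)^k$. Set $\sigma_0=\sqrt2B$ and

$$J=\lceil C_2n^{k/\ell}\rceil,\qquad L=\min\{|\mathcal D|,\lceil C_2qJ(sn)^Kn^{2k}\rceil\},\qquad N_1=\lfloor N/T\rfloor-N_0.$$

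If $T=0$ or $N<2T(N_0+1)$, return $0$.

Let $\hat\theta^{[0]}$ be the supervised version. It ignores the unlabeled data and runs Step III with $k=1$ and $W_1=\mathbb H$.

To choose the order, compute $\hat\theta^{[0]},\dots,\hat\theta^{[\ell-1]}$ from half of the labels. The final estimator $\hat\theta$ is the one with the smallest logistic loss on the other half.

## 3. Theoretical Results

### 3.1 Notations and Assumptions

The norm $\|\cdot\|$ is the Euclidean norm of a vector or tensor. A random vector $\xi$ is $B$-sub-Gaussian if $\mathbb E\exp\{(v^\top\xi)^2/B^2\}\le2$ for all unit vectors $v$. We write $\tilde X=(1,X^\top)^\top$ and take $n\ge2$ and $\kappa,B\ge2$.

**Assumption 1.** In the labeled population, $\tilde X$ is $\kappa$-sub-Gaussian, $\mathbb E\tilde X\tilde X^\top\succeq\kappa^{-1}I$, and $\|\theta_0\|\le\kappa$.

**Assumption 2.** At one site, the observations are independent copies of a pair $(S,X)$ with the following properties.

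- (a) $X=X^\circ+Z/B$, where $X^\circ$ is $B$-sub-Gaussian and $Z\sim N(0,I_p)$ is independent of $X^\circ$.
- (b) Condition (2) holds with $\delta\le1$. Given $X$, the error $w^\top S-\mathbb E(w^\top S\mid X)$ is $B$-sub-Gaussian.
- (c) The link has $\ell\ge2$ continuous derivatives, $\max_{0\le j\le\ell}\|f^{(j)}\|_\infty\le B$, and $\operatorname{Var}f(\gamma_0^\top X)\ge1/B$.

**Remark 1.** The law of $X^\circ$ is unknown and may be skewed, dependent or multimodal. Part (a) includes the Gaussian mixture designs of Dai et al. (2021). Part (c) does not require monotonicity or any lower bound on higher derivatives. There is no condition on the norm or sparsity of $w$.

### 3.2 Convergence Rates

The first lemma concerns Step I.

**Lemma 1.** *Suppose Assumption 2 holds, $1\le k<\ell$ and $\eta\in(0,1)$. There are constants $K,N_0,C_2$, depending only on $(B,\ell,k,\eta)$, with the following property. Fix a unit vector $\omega$. Write $\Pi_{\mathbb H}\gamma_0=\rho u$ with $\rho\ge0$ and $\|u\|=1$, and put*

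$$\bar\delta^2=\delta^2+L\log(|\mathcal D|N)/N_1.$$

*If $\rho^{2k}\ge\max(n^{-k},C_2\bar\delta^2)$, then with probability at least $1/4$ the span of the informative site's tensors (4) is within distance $\eta$ of $u^{\otimes k}$.*

The second lemma concerns Step II. It holds for an arbitrary subspace and needs only two moments.

**Lemma 2.** *Let $u\in\mathbb H$ be a unit vector. Let $V\subset\mathbb H^{\otimes k}$ be a fixed subspace with $\dim V\le q$ and $\operatorname{dist}(u^{\otimes k},V)\le\eta$. Let $y_1,\dots,y_k$ be independent, with mean $\mu$ and covariance at most $\sigma^2I$. Suppose $\|\mu\|\le r$ and $0<\sigma^2\le r^2/R$. Then, for every $\tau>0$, the subspaces defined by (5) and (6) satisfy*

$$\mathbb P\big\{\langle(I-\Pi_{W_j})\mu,u\rangle>\tau r\text{ for all }j\le k\big\}^2\le2(24/\tau^2)^k(qR^{-k}+\eta^2).$$

**Theorem 1 (Convergence rate of GLASS).** *Suppose (1) and Assumptions 1 and 2 hold. There are constants $C_0=C_0(\kappa)$ and $C_1=C_1(\kappa,B,\ell)$ such that, for $1\le k<\ell$,*

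$$\mathbb E\|\hat\theta^{[k]}-\theta_0\|^2\le C_0\frac{kq^{1/k}}{n}+C_1\left\{\delta^2+\frac{n^{k/\ell}\min(p,nqs)^{C_1}\log(2n)\log(npN)}{N}\right\}^{1/k}.\tag{8}$$

*Even without Assumption 2, $\mathbb E\|\hat\theta^{[0]}-\theta_0\|^2\le C_0p/n$. The estimator $\hat\theta$ satisfies all these bounds at once, up to a factor depending on $(\kappa,\ell)$. For fixed $(\kappa,B,\ell)$, it uses $O(\log n)$ rounds of communication and time polynomial in $(n,N,p,q)$.*

Running time counts arithmetic operations and standard matrix decompositions. When $\gamma_0$ is sparse, the required $N$ grows only logarithmically in $p$.

### 3.3 Comparison with the Minimax Risk

Let $\mathfrak R$ be the minimax value of $\mathbb E\|\tilde\theta-\theta_0\|^2$ over all one-site models satisfying (1) and Assumptions 1 and 2. The infimum is over all estimators. They may pool the individual data and may also see the surrogates of the labeled subjects. In this subsection, $B$ exceeds a constant depending on $\ell$.

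**Theorem 2 (Lower bounds).** *For every integer $k\ge0$, with $q^{1/0}=\infty$,*

$$\mathfrak R\ge c(k)\min\left\{1,\frac sn,\frac{q^{1/k}}n,\Big(\delta^2+\frac1N\Big)^{1/(k+1)}\right\},\tag{9}$$

*where $c(k)>0$ depends only on $k$. Also, $\mathfrak R\ge c\min\{1,s/n,\log(2q)/n\}$ for all $N$ and $\delta$, with an absolute constant $c>0$.*

Our main result combines these bounds.

**Theorem 3 (Minimax rate).** *Fix $A\ge1$ and $\ell>\lceil3A\rceil$, and define*

$$\Psi=\inf_{k\in\{1,2,\dots\}}\left\{\frac{q^{1/k}}n+\delta^{2/k}\right\}.$$

*There are $c,C>0$, depending only on $(A,\kappa,B,\ell)$, such that if $q\le n^A$, $n^{-A}\le\delta\le1$ and $N\ge(ns)^C\log p$, then*

$$c\min(1,s/n,\Psi)\le\mathfrak R\le C\min(1,p/n,\Psi).$$

*GLASS attains the upper bound for any number of sites. In particular, $\mathfrak R\asymp\min(1,p/n,\Psi)$ when $s=p$. For general $s$, $\mathfrak R\asymp\Psi$ whenever $\Psi\le\min(1,s/n)$.*

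**Corollary 1 (An exactly valid combination).** *Let $\delta=0$.*

*(a) Let $k\ge1$ be an integer, $k<A<k+1$ and $\ell>k/(A-k)$. There is a constant $c>0$ such that, if $N=\lceil n^A\rceil$ and $s=p\le n^c$, then*

$$\mathfrak R\asymp\min(p,q^{1/k})/n.$$

*(b) If $\ell>\lceil\log(2q)\rceil$ and $s\ge\log(2q)$, then*

$$\lim_{N\to\infty}\mathfrak R\asymp\min\{1,\log(2q)/n\},$$

*with constants depending only on $\kappa$.*

**Remark 2.** Boundedness of the link cannot simply be dropped. If $f(t)=t$ were allowed, $S=(X_1,\dots,X_q)$ would satisfy (2) exactly for every $\gamma_0$ supported on these coordinates. Unlabeled data would then be useless, and the risk would be at least of order $\min(n,s,q)/n$.

## 4. Conclusion and Discussion

The labels do not have to identify the weights of a valid combination. Once such a combination exists, its single index form restricts the direction strongly, and the labels only resolve what remains. The accuracy $\delta$ and the unlabeled sample size determine how many derivatives can be used for this purpose.

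The results concern rates, and we report no numerical study. Our polynomial requirement on $N$ has a large exponent. If every surrogate is known to be valid and a warm start is available, the guarantee of Liu et al. (2026) needs much less unlabeled data. Theorem 2 shows that, in the present model, increasing powers of $n$ are unavoidable.

Three questions remain. We have not determined the best dependence of $N$ on $(p,s,q)$. Corollary 1(b) uses $k\asymp\log q$, for which we do not prove a polynomial running time. Finally, Assumption 2(a) excludes purely discrete covariates at the informative site.

## Appendix A. Proof of the Main Theorems

### A.1 Proof Outline

- **S1.** Lemmas 1 and 2, proved in Appendix B, show that a round finds a descent direction with constant probability.
- **S2.** The expected excess loss therefore contracts, up to the noise in a space of dimension $O(kq^{1/k})$. This gives Theorem 1.
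- **S3.** For Theorem 2, the surrogates are the terms of a Taylor expansion of the logistic curve.
- **S4.** Theorem 3 follows by finding the order at which the two terms of $\Psi$ cross.

### A.2 Proof of Theorem 1

In this proof, $C$ depends only on $\kappa$. If $T=0$, then $n<4k$. If $N<2T(N_0+1)$, then $N$ is at most a constant times $\log(2n)$. In both cases (8) is trivial, because $\Theta$ is bounded. We exclude these cases.

**Curvature.** Let $\mathcal L$ be the population logistic loss. Its Hessian $\mathbb E\{g'(\theta^\top\tilde X)\tilde X\tilde X^\top\}$ is at most $\kappa^2I$ everywhere. For $\theta\in\Theta$ and a unit vector $v$, the Cauchy–Schwarz inequality gives

$$\mathbb E\big[(v^\top\tilde X)^2\mathbf 1\{|\theta^\top\tilde X|>x\}\big]\le2\kappa^2e^{-x^2/(2\kappa^4)}.$$

Choose $x=x(\kappa)$ so that this is at most $1/(2\kappa)$. The Hessian on $\Theta$ is then at least $\lambda I$, with $\lambda=g'(x)/(2\kappa)$. Hence, for $\theta\in\Theta$, the quantities $\Delta=\mathcal L(\theta)-\mathcal L(\theta_0)$ and $G=\nabla\mathcal L(\theta)$ satisfy

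$$\lambda\|\theta-\theta_0\|^2\le2\Delta,\qquad\|G\|^2\le2\kappa^2\Delta,\qquad\langle-G,\theta_0-\theta\rangle\ge\Delta.\tag{A.1}$$

**Finding a descent direction.** Consider round $t$. Condition on the earlier rounds and on all data and randomization at the sites other than the informative one. Then $\theta$ is fixed. The vectors $y_j$ have mean $\mu=-\Pi_{\mathbb H}\nabla_\beta\mathcal L(\theta)$ and covariance at most $\sigma^2I$.

Put $r=\kappa\sqrt{2\Delta}$ and $v=\Pi_{\mathbb H}\beta_0=b_0\rho u$. Since $v=\Pi_{\mathbb H}(\beta_0-\beta)$, (A.1) gives $\|\mu\|\le r$ and $\tau r\|v\|\le\Delta/2$. Call the round *successful* if

$$\langle(I-\Pi_{W_j})\mu,v\rangle\le\Delta/2\quad\text{for some }j.\tag{A.2}$$

We claim that this has conditional probability at least $1/8$ whenever

$$\Delta\ge\Delta_t^*:=8\kappa^4\{R/n_t+(C_2\bar\delta^2)^{1/k}\}.$$

If $\|v\|\le\Delta/(2r)$, then (A.2) always holds. Otherwise $b_0\le\kappa$ gives $\rho^2\ge\Delta/(8\kappa^4)$. Lemma 1 then applies, and $\operatorname{dist}(u^{\otimes k},V)\le\eta$ with probability at least $1/4$.

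The vectors $y_j$ are independent of $V$, and $\sigma^2\le r^2/R$. With our $R$ and $\eta$, the right side of Lemma 2 is at most $4\cdot16^{-k}\le1/4$. Thus, given such a $V$, (A.2) holds with probability at least $1/2$. This proves the claim.

**One update.** Put $\xi=\Pi_U(\hat G-G)$ and $d^+=\theta^+-\theta$. Note that $\theta\in U\cap\Theta$. For any $d$ with $\theta+d\in U\cap\Theta$, smoothness, Young's inequality and (7) give

$$\begin{aligned}
\mathcal L(\theta^+)-\mathcal L(\theta)&\le\langle\hat G,d^+\rangle+\kappa^2\|d^+\|^2+\|\xi\|^2/(2\kappa^2)\\
&\le\langle\hat G,d\rangle+\kappa^2\|d\|^2+\|\xi\|^2/(2\kappa^2)\\
&\le\langle G,d\rangle+\tfrac32\kappa^2\|d\|^2+\|\xi\|^2/\kappa^2.
\end{aligned}\tag{A.3}$$

The last batch is independent of $U$, so $\mathbb E\|\xi\|^2/\kappa^2\le(kR+2)/(kn_t)\le3R/n_t$.

In an unsuccessful round, take $d=0$. In a successful round, take $j$ from (A.2) and let $U_j=\mathbb R\times(\mathbb R\omega+W_j)$. Then $\theta\in U_j$ and

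$$\theta_0-\Pi_{U_j}\theta_0=(0,(I-\Pi_{W_j})v).$$

By (A.1) and (A.2),

$$\langle-G,\Pi_{U_j}\theta_0-\theta\rangle\ge\Delta/2,\qquad\|\Pi_{U_j}\theta_0-\theta\|^2\le2\Delta/\lambda.$$

Since $\Pi_{U_j}\theta_0\in U\cap\Theta$, we may take $d=\frac{\lambda}{12\kappa^2}(\Pi_{U_j}\theta_0-\theta)$. The first two terms in the last line of (A.3) then sum to at most $-\lambda\Delta/(48\kappa^2)=-16c_0\Delta$.

**Iteration.** Let $\Delta_t$ be the excess loss after round $t$. We have shown that

$$\begin{aligned}
\mathbb E\Delta_t&\le\mathbb E\big[\Delta_{t-1}-2c_0\Delta_{t-1}\mathbf 1\{\Delta_{t-1}\ge\Delta_t^*\}\big]+3R/n_t\\
&\le(1-2c_0)\mathbb E\Delta_{t-1}+CR(1-c_0)^t+C(C_2\bar\delta^2)^{1/k}.
\end{aligned}$$

Since $\Delta_0\le C$, summing the geometric series gives

$$\mathbb E\Delta_T\le CR(1-c_0)^T+C(C_2\bar\delta^2)^{1/k}.$$

By maximality of $T$, $n<4kc_0^{-1}(1-c_0)^{-T-1}$. The first term is therefore at most $Ckq^{1/k}/n$.

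For the second term, $T\le C\log(2n)$ and $N_1\ge N/(2T)$. Up to constants depending on $(\kappa,B,\ell)$, we also have

$$L\lesssim n^{k/\ell}\min(p,nqs)^{K+2k},\qquad\log(|\mathcal D|N)\lesssim\log(npN).$$

Together with (A.1), this proves (8). For $\hat\theta^{[0]}$, every round is successful, and the same calculation applies with $R=p$.

**Selection of the order.** Condition on the candidates. Let $\Delta^{[j]}$ be the excess loss of candidate $j$, and let $\Delta^{[j]}+D_j$ be its empirical excess loss on the held-out half. The loss is 1-Lipschitz in the linear predictor, so $\mathbb ED_j^2\le C\Delta^{[j]}/n$.

With the convention $0/0=0$, we have $|D_j|\le\Delta^{[j]}/2+D_j^2/(2\Delta^{[j]})$. The selected index $\hat\jmath$ therefore satisfies

$$\Delta^{[\hat\jmath]}\le3\min_j\Delta^{[j]}+2\sum_jD_j^2/\Delta^{[j]}.$$

The last term has expectation at most $C\ell/n$, which proves the claim about $\hat\theta$.

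Finally, every step is linear algebra on arrays of size polynomial in $(n,N,p,q)$. The greedy search makes at most $|\mathcal D|$ additions, and (7) is a projection on a Euclidean ball in $U$. ∎

### A.3 Proof of Theorem 2

Take $X\sim N(0,I_p)$ and $\alpha_0=0$. All models below have $1\le\|\beta_0\|\le2$ and a link $f(t)=g(bt)$ with $1\le b\le2$. They satisfy the design, link and noise conditions once $B$ is large enough. The Kullback–Leibler divergence between Bernoulli laws with log-odds $a$ and $a'$ is at most $(a-a')^2/8$.

First compare $\beta_0=e_1$ with $\beta_0=(1+n^{-1/2})e_1$, using the surrogate $g(X_1)$ in both models. The total divergence is at most $1/8$, so Le Cam's two-point bound gives $\mathfrak R\ge c/n$. This settles the cases below in which $D=0$.

For (9), let $D=\min(s,\lfloor q^{1/k}\rfloor)-1$ and suppose $D\ge1$. Then $D\ge\min(s,q^{1/k})/3$. By a volume argument, the unit ball in coordinates $2,\dots,D+1$ contains a set $\mathcal V$ of $3^D$ points at mutual distance at least $1/3$. For $v\in\mathcal V$, put

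$$\beta_v=e_1+\epsilon v,\qquad\epsilon^2=c'\min\{1,D/n,(\delta^2+1/N)^{1/(k+1)}\},$$

where $c'=c'(k)$ is small. Taylor's theorem gives

$$g(\beta_v^\top X)=g(X_1)+\sum_{j=1}^k\frac{\epsilon^j}{j!}g^{(j)}(X_1)(v^\top X)^j+r_v(X),\qquad\|r_v\|_{L^2}\le C(k)\epsilon^{k+1}.\tag{A.4}$$

For each monomial of degree $j\in\{1,\dots,k\}$ in $X_2,\dots,X_{D+1}$, include its product with $g^{(j)}(X_1)$ as a surrogate. These surrogates do not depend on $v$. Include also

$$S_1=g(X_1)+\chi\,r_v(X)+\xi,$$

where $\xi\sim N(0,1)$ is independent of $(X,Y)$ and $\chi=\mathbf 1\{\delta^2<1/N\}$. This uses $\binom{D+k}{k}\le(D+1)^k\le q$ surrogates. Set any others to zero.

By (A.4), some combination of the surrogates equals $g(\beta_v^\top X)-(1-\chi)r_v(X)+\xi$. If $\chi=1$, then (2) holds exactly. If $\chi=0$, it holds because $C(k)\epsilon^{k+1}\le\delta$ for small $c'$.

The divergence between the laws of all the data under any two of these models is at most

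$$n\epsilon^2/2+2\chi(N+n)C(k)^2\epsilon^{2k+2}\le D/10.$$

By Fano's inequality, every test has average error probability at least

$$1-\frac{D/10+\log2}{D\log3}\ge\frac14.$$

Hence $\mathfrak R\ge(\epsilon/6)^2/4$, which proves (9).

For the logarithmic bound, take $D=\min(s-1,\lfloor\log_3q\rfloor)$ and $\epsilon^2=\min(1,D/n)/5$. Use the same $3^D$ surrogates $\{g(\beta_v^\top X):v\in\mathcal V\}$ in every model. Condition (2) holds exactly, and only the labels distinguish the models. The same application of Fano's inequality completes the proof. ∎

### A.4 Proof of Theorem 3 and Corollary 1

Put $a_k=q^{1/k}/n$, with $a_0=\infty$, and $d_k=\delta^{2/k}$. The first sequence is nonincreasing and the second is nondecreasing. Let $k^*$ be the least $k\ge1$ with $d_k\ge a_k$. Since $d_k\ge n^{-2A/k}$ and $a_k\le n^{A/k-1}$, we have $k^*\le\lceil3A\rceil<\ell$.

Let $\Psi^*=\min(a_{k^*-1},d_{k^*})$. By monotonicity, $a_k+d_k\ge\Psi^*$ for every $k\ge1$. One of the positive orders among $k^*-1$ and $k^*$ gives $a_k+d_k\le2\Psi^*$. Hence $\Psi^*\le\Psi\le2\Psi^*$.

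Theorem 2 with $k=k^*-1$ now gives the lower bound. For large $C$, the condition on $N$ makes the second term inside the braces of (8) at most a constant times $n^{-2A}\le\delta^2$. Theorem 1 and the boundedness of $\Theta$ give the upper bound.

For Corollary 1(a), the braces in (8) are at most a constant times $n^{k/\ell+cC_1-A}\log^2(2n)$. This is $O(n^{-k})$ for small $c$, so Theorem 1 gives the upper bound. If $c\le1-A/(k+1)$, then $N^{-1/(k+1)}\gtrsim p/n$, and (9) gives the lower bound.

For part (b), the limit exists because $\mathfrak R$ is nonincreasing in $N$. Apply (8) with $k=\lceil\log(2q)\rceil$, for which $q^{1/k}\le e$. The constant $C_0$ does not depend on $k$, and the second term vanishes as $N\to\infty$. The last assertion of Theorem 2 gives the lower bound. ∎

## Appendix B. Auxiliary Proofs

### B.1 Standard inequalities

We use three known facts, in which $C$ is an absolute constant.

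**(F1)** If $\pi$ is a polynomial of degree at most $K$ in a standard Gaussian vector, then

$$\mathbb E\pi^4\le9^K(\mathbb E\pi^2)^2,\qquad\mathbb E\|\nabla^k\pi\|^2\le K^k\,\mathbb E\pi^2.$$

The first inequality is hypercontractivity (Janson, 1997, Chapter 5). The second follows from the Hermite expansion.

**(F2)** Let $\varepsilon$ have independent centered $B$-sub-Gaussian entries, and let $\Pi$ be a fixed projection of rank $d$. With probability at least $1-e^{-x}$, $\|\Pi\varepsilon\|^2\le CB^2(d+x)$ (Hsu et al., 2012).

**(F3)** Fix a $d$-dimensional space of functions, a number $b\ge1$ and $N_1$ independent copies of $X$. With probability at least $1-e^{-x}$, every $\psi$ in the space satisfies

$$\mathbb E\min\{\psi(X)^2,b\}\le8\|\psi\|_N^2+Cb\{d\log(2N_1)+x\}/N_1.$$

This is Theorem 11.2 of Györfi et al. (2002) for truncated functions, combined with the covering bounds in their Theorems 9.4 and 9.5.

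### B.2 Proof of Lemma 1

Here $C$ depends only on $(B,\ell,k)$. The constant $C_K$ may also depend on $K$, but not on $C_2$. We take $K\ge2k$ and $C_2\ge2\ell$. We will choose $N_0$, then $K$, and then $C_2$.

**Part 1: Marginal densities.** Let $\Pi$ be a projection of rank $d$, and let $Z'$ be an independent standard Gaussian vector on its range. Sub-Gaussianity gives $\mathbb Ee^{v^\top X^\circ}\le2e^{B^2\|v\|^2/4}$. Therefore

$$\mathbb Ee^{\|\Pi X^\circ\|^2/(2B^2)}=\mathbb Ee^{\langle Z',X^\circ\rangle/B}\le2\,\mathbb Ee^{\|Z'\|^2/4}=2^{1+d/2}.$$

We also have $\frac{B^2}2\|x-y\|^2\ge\frac{\|x\|^2}{4B^2}-\frac{\|y\|^2}{2B^2}$. Inserting this in the convolution formula for the density of $\Pi X$ shows that

$$\text{the density of }\Pi X\text{ is at most }2(2B^2)^d\text{ times that of }N(0,\sigma_0^2I_d).\tag{B.1}$$

Since $\mathbb P(|\gamma_0^\top X^\circ|\le2B)\ge1/2$, the density of $\gamma_0^\top X$ on $[-x,x]$ is bounded below by a positive function of $(B,x)$.

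**Part 2: Nonlinearity of the link.** We show that there is $\nu=\nu(B,k)\in(0,1)$ with

$$\mathbb P\{|f^{(k)}(\gamma_0^\top X)|\ge\nu\}\ge\nu.\tag{B.2}$$

Suppose $|f^{(k)}|\le x^{-k-1}$ on $[-x,x]$, where $x\ge1$. On that interval, the Taylor polynomial of degree $k-1$ at zero is within $1/x$ of $f$, so it is bounded by $2B$. By Markov's inequality for polynomials, its derivative there is at most $2Bk^2/x$. Thus

$$|f(t)-f(0)|\le(2Bk^2|t|+1)/x$$

for $|t|\le x$. The same bound holds for $|t|>x$, because $|f|\le B$. It follows that $\operatorname{Var}f(\gamma_0^\top X)\le C/x^2$, which contradicts Assumption 2(c) for a large $x=x(B,k)$.

Hence $|f^{(k)}|>x^{-k-1}$ somewhere in $[-x,x]$. Since $f^{(k)}$ is $B$-Lipschitz, the lower density bound in Part 1 gives (B.2). Set $N_0=\lceil6/\nu\rceil$.

**Part 3: Approximation.** Let $F(t,y)=f(t\,\omega^\top\gamma_0+\rho y)$, so that $f(\gamma_0^\top x)=F(\omega^\top x,u^\top x)$. Under $N(0,\sigma_0^2I_2)$, expand

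$$F(t,y)=\sum_{j,i}F_{ji}\mathsf H_j(t/\sigma_0)\mathsf H_i(y/\sigma_0).$$

Write $(i)_k=i(i-1)\cdots(i-k+1)$. Parseval's identity for $\partial_t^\ell F$ and $\partial_y^{k+1}F$ gives

$$\sum_{j,i}F_{ji}^2(j)_\ell\le C,\qquad\sum_{j,i}F_{ji}^2(i)_{k+1}\le C\rho^{2k+2}.$$

Let $\bar F$ keep the terms with $j\le J$ and $i\le K$. Put $\bar h(x)=\bar F(\omega^\top x,u^\top x)$. Then

$$\nabla_\perp^k\bar h(x)=d(x)u^{\otimes k},\qquad d(x)=\partial_y^k\bar F(\omega^\top x,u^\top x).$$

Let $h(x)=\mathbb E(w^\top S\mid X=x)$. Split the omitted terms into those with $i>K$ and those with $i\le K$ and $j>J$. Using (2), and (B.1) in dimension two, we obtain

$$\|h-\bar h\|_{L^2}^2\le C\epsilon_0^2,\qquad\epsilon_0^2:=\delta^2+J^{-\ell}+\rho^{2k+2}K^{-k-1},\tag{B.3}$$

and

$$\mathbb E\{d(X)-\rho^kf^{(k)}(\gamma_0^\top X)\}^2\le C(\rho^{2k+2}/K+K^kJ^{-\ell}).$$

Here $J^{-\ell}\le n^{-k}/C_2\le\rho^{2k}/C_2$. For large $K$ and then large $C_2$, Chebyshev's inequality and (B.2) give

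$$\mathbb P\{|d(X)|\ge\nu\rho^k/2\}\ge\nu/2.\tag{B.4}$$

Next, $u^\top x=\gamma_0^\top x_\perp/\rho$ and $\|\gamma_0\|_1/\rho\le\sqrt{sn}$. The retained coefficients satisfy $\sum|F_{ji}|\le B\sqrt{(J+1)(K+1)}$. Expanding in monomials therefore gives

$$\bar h=\sum_{\phi\in\mathcal D}b_\phi\phi,\qquad\sum_\phi|b_\phi|\le C_K\sqrt J(sn)^{K/2}.$$

Each $\phi$ depends on a projection of $x$ of rank at most $K+1$. Under the Gaussian law in (B.1), its two factors are independent. Hence $\|\phi\|_{L^2}\le C_K$.

**Part 4: Regression.** Put $\epsilon_1^2=L\log(|\mathcal D|N)/N_1$. On the $N_1$ fitting observations, write $\mathbf y=(w^\top S_i)_i=h+\varepsilon$. Each of the following five events has probability at least $0.99$.

1. $\|h-\bar h\|_N\le C\epsilon_0$.
2. $\|\mathbf y\|_N\le C$.
3. $\sum_\phi|b_\phi|\|\phi\|_N\le C_K\sqrt J(sn)^{K/2}$.
4. For every space spanned by $\bar h$ and at most $L$ elements of $\mathcal D$, the projection of $\varepsilon$ on it has empirical norm at most $C\epsilon_1$.
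5. Every $\psi$ in every such space satisfies $\mathbb E\min\{\psi(X)^2,9^K\}\le8\|\psi\|_N^2+C_K\epsilon_1^2$.

The first three follow from Markov's inequality. The last two follow from (F2), applied given the covariates, and from (F3), with a union bound over at most $|\mathcal D|^L$ subsets. Work on the intersection of these events.

Let $\mathbf r=(I-\Pi_{\mathcal A})\bar h$. If $L=|\mathcal D|$, then $\mathbf r=0$. Otherwise, no $\phi$ satisfies (3) when the search stops. Since $\Pi_S\mathbf y=\mathbf y$, the choice of $L$ gives

$$|\langle\mathbf y,\mathbf r\rangle_N|\le\|\mathbf y\|_N\sqrt{q/L}\sum_\phi|b_\phi|\|\phi\|_N\le C_KC_2^{-1/2}n^{-k}.$$

Consequently,

$$\|\mathbf r\|_N^2=\langle\mathbf y-(h-\bar h)-\varepsilon,\mathbf r\rangle_N\le C_KC_2^{-1/2}n^{-k}+C(\epsilon_0+\epsilon_1)\|\mathbf r\|_N.$$

Define $\psi=\sum_aw_a\hat h_a-\bar h$. On the fitting observations,

$$\psi=-\mathbf r+\Pi_{\mathcal A}(h-\bar h)+\Pi_{\mathcal A}\varepsilon.$$

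It follows that $\|\psi\|_N^2\le C(\epsilon_0^2+\epsilon_1^2)+C_KC_2^{-1/2}n^{-k}$.

Let $\mathcal E=\mathbb E\min\{\psi(X)^2,9^K\}$, where the expectation is over a new $X$. By hypothesis, $\delta^2+\epsilon_1^2\le\rho^{2k}/C_2$ and $n^{-k}\le\rho^{2k}$. Event 5 and (B.3) now give

$$K^k\mathcal E\le\rho^{2k}\big(C/K+C_KC_2^{-1/2}\big).\tag{B.5}$$

**Part 5: Differentiation.** Hold $\psi$ fixed and draw a new $X=X^\circ+Z/B$. Let $\mathbb E_*$ denote expectation given $(X^\circ,\omega^\top Z)$. Under this conditioning, $\psi(X)$ is a polynomial of degree at most $K$ in the standard Gaussian vector $Z_\perp$. With $\varsigma^2=\mathbb E_*\psi(X)^2$, (F1) gives

$$\mathbb E_*\|\nabla_\perp^k\psi(X)\|^2\le(KB^2)^k\varsigma^2,\qquad\mathbb E_*\psi(X)^4\le9^K\varsigma^4.$$

For $x\ge0$ and $a\in(0,1]$, we have $\min(x,9^K)\ge ax-a^2x^2/9^K$. Taking $a=\min\{1,1/(2\varsigma^2)\}$ yields

$$\mathbb E_*\min\{\psi(X)^2,9^K\}\ge\tfrac14\min(\varsigma^2,1).$$

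For $z\in(0,1]$, the conditional Markov inequality therefore gives

$$\mathbb P\{\|\nabla_\perp^k\psi(X)\|>z\}\le\mathbb E\min\{1,(KB^2)^k\varsigma^2/z^2\}\le4(KB^2)^k\mathcal E/z^2.$$

Take $z=\eta\nu\rho^k/(2N_0)$. By (B.5), this probability is at most $0.05/N_0$ once $K$ and then $C_2$ are large enough. These choices depend only on $(B,\ell,k,\eta)$.

Combine this with (B.4), the bound $(1-\nu/2)^{N_0}\le0.05$ and the events of Part 4. With probability at least $0.85$,

$$\max_i|d(X_i')|\ge\nu\rho^k/2\quad\text{and}\quad\sum_i\|\nabla_\perp^k\psi(X_i')\|\le\eta\nu\rho^k/2.$$

Given the data and all signs except that of the largest $|d(X_i')|$, at least one value of the remaining sign gives $|\sum_i\zeta_id(X_i')|\ge\max_i|d(X_i')|$. So all three inequalities hold with probability at least $0.85/2>1/4$. Finally,

$$\sum_aw_a\mathcal T_a=\Big\{\sum_i\zeta_id(X_i')\Big\}u^{\otimes k}+\sum_i\zeta_i\nabla_\perp^k\psi(X_i').$$

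Dividing by the coefficient in braces gives an element of the span within distance $\eta$ of $u^{\otimes k}$. ∎

### B.3 Proof of Lemma 2

Put $Q=Q_1\otimes\cdots\otimes Q_k$ and

$$\Xi=\langle u^{\otimes k},Qu^{\otimes k}\rangle=\prod_{j=1}^ku^\top Q_ju.$$

We bound the mean of $\Xi$, and then the mean of $1/\Xi$ on the event in the lemma.

Let $\mathbb E_j$ denote expectation given $y_1,\dots,y_{j-1}$. These vectors determine $\Omega_j$, $W_j$ and $\mu_j=(I-\Pi_{W_j})\mu$. By (6),

$$\mathbb E_jQ_j\preceq\mu_j\mu_j^\top+2\sigma^2I\preceq3r^2I.$$

Conditioning successively gives $\mathbb EQ\preceq(3r^2)^kI$.

The eigenvalues of $\Omega_j$ on the orthogonal complement of $W_j$ are at most $\operatorname{tr}(\Omega_j)/R$. Hence

$$\mathbb E_j\operatorname{tr}(\Omega_jQ_j)\le\mu_j^\top\Omega_j\mu_j+2\sigma^2\operatorname{tr}\Omega_j\le(3r^2/R)\operatorname{tr}\Omega_j.$$

By (5), $\operatorname{tr}\Omega_1\le q$ and $\operatorname{tr}\Omega_{j+1}=\operatorname{tr}(\Omega_jQ_j)$, while $\operatorname{tr}(\Omega_kQ_k)=\operatorname{tr}(\Pi_VQ)$. Therefore

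$$\mathbb E\operatorname{tr}(\Pi_VQ)\le q(3r^2/R)^k.$$

Write $u^{\otimes k}=\mathcal T+\xi$, where $\mathcal T=\Pi_Vu^{\otimes k}$. Then $\|\mathcal T\|\le1$ and $\|\xi\|\le\eta$. Since $Q\succeq0$, we have $\Xi\le2\operatorname{tr}(\Pi_VQ)+2\langle\xi,Q\xi\rangle$. It follows that

$$\mathbb E\,\Xi\le2(3r^2)^k(qR^{-k}+\eta^2).\tag{B.6}$$

Now let $F_j=\{\langle\mu_j,u\rangle>\tau r\}$, an event determined by $y_1,\dots,y_{j-1}$. On $F_j$, Chebyshev's inequality bounds the conditional probability of $\langle z_j,u\rangle<\tau r/2$ by $4\sigma^2/(\tau r)^2$. We always have $u^\top Q_ju=\langle z_j,u\rangle^2+\sigma^2\ge\sigma^2$. Thus, on $F_j$,

$$\mathbb E_j(u^\top Q_ju)^{-1}\le\frac4{(\tau r)^2}+\frac1{\sigma^2}\cdot\frac{4\sigma^2}{(\tau r)^2}=\frac8{(\tau r)^2}.$$

With $F=\bigcap_jF_j$, successive conditioning gives $\mathbb E(\mathbf 1_F/\Xi)\le\{8/(\tau r)^2\}^k$. By the Cauchy–Schwarz inequality and (B.6),

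$$\mathbb P(F)^2\le\mathbb E\,\Xi\cdot\mathbb E(\mathbf 1_F/\Xi)\le2(24/\tau^2)^k(qR^{-k}+\eta^2).$$

This proves the lemma. ∎
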